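# On the Last-Iterate Privacy of Noisy SGD with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth convex losses over a bounded domain, the last iterate of noisy SGD with a fixed stepsize stops losing privacy after a burn-in period. Altschuler and Talwar asked whether a similar guarantee holds for adaptive stepsizes. We answer this question for scalar stepsizes. If the stepsize is an arbitrary function of the past noisy gradients and varies by at most a constant factor, the privacy loss is bounded independently of the number of iterations. When the noise vector is at least as long as the gradient, the price of adaptivity is an additive term equal to the dimension, up to logarithmic factors. This term cannot be avoided in general. For AdaGrad-Norm and RMSProp-Norm with small steps and long memory it disappears, and we determine the privacy loss up to constants.

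## 1 Introduction

Private training often sets its stepsize from the gradients it has seen, as in AdaGrad [10, 18, 21] and RMSProp [20]. These algorithms are analyzed by composition, which treats every noisy gradient as public. The resulting bound grows without limit in the number of iterations, even when only the final model is released.

For stepsizes fixed in advance, much more is known. Consider $n$ smooth, convex, $L$-Lipschitz losses on a domain of diameter $D$, with stepsize $\eta$ and noise level $\sigma$. Altschuler and Talwar [3] showed that only the last $O(nD/(L\eta))$ steps need to be paid for. The composition bound $TL^2/(n\sigma)^2$ is then replaced by $LD/(n\eta\sigma^2)$. Among their open problems, they asked whether such guarantees extend to adaptive stepsizes.

There are two obstacles. The state of the stepsize rule is not confined to the domain, so it can remember a record long after the iterate has forgotten it. Also, runs on neighbouring datasets use different stepsizes, so they do not apply a common nonexpansive map. Treating a relative mismatch $\rho$ as a gradient error raises the sensitivity from $L/n$ to $\rho L$, which loses the factor $1/n$.

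**Our contributions.** First, we show that a stepsize mismatch can be charged to the optimality gap, rather than to the size of the gradient. This gives a privacy bound independent of $T$ for every rule that chooses its stepsize from past noisy gradients within a constant factor (Corollary 1). Second, we prove that the stepsizes of AdaGrad-Norm and RMSProp-Norm are stable under a change of one record. Under explicit conditions, these unmodified algorithms therefore satisfy the fixed-stepsize bound up to a constant (Theorem 2). Finally, we prove lower bounds that match the first result up to logarithmic factors and the second up to constants (Theorem 3).

Our results are for $(\varepsilon,\delta)$-privacy and scalar stepsizes. They do not cover momentum or coordinatewise preconditioners.

## 2 Related Work

**Last-iterate privacy.** Feldman et al. [11] introduced privacy amplification by iteration. Convergent bounds were obtained for strongly convex losses in [9, 22] and for convex losses in [3]. Bok et al. [6] sharpened them in $f$-differential privacy, and Chien and Li [8] relaxed convexity and smoothness. In these works the stepsizes do not depend on the run.

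**Private adaptive methods.** Analyses of adaptive optimizers, from private AdaGrad [5] to recent methods [14, 19], use composition [1] and post-processing. We know of no earlier amplification bound for an adaptive stepsize. Using the last noise vector alone gives a bound of order at least $D^2/(\eta\sigma)^2$, which does not improve with $n$.

**Techniques.** We steer one run towards another and pay for the steering through a change of measure. This method appears in [4] and underlies the shifted divergences of [2, 3, 6, 11]. Synchronous coupling of neighbouring runs is the stability method of Hardt et al. [12]. Nguyen et al. [16] tracked the differences of the iterates and of the second-moment accumulators jointly, as we do in Lemma 3. Our bound on the optimality gap adapts the suffix arguments of [13, 17].

## 3 Preliminaries

### 3.1 Differential privacy

Datasets of size $n\ge2$ are neighbours if they differ in one record. An algorithm with output law $P_S$ is $(\varepsilon,\delta)$-DP if $P_S(A)\le e^\varepsilon P_{S'}(A)+\delta$ for all neighbours $S,S'$ and all events $A$. It is $(\alpha,R)$-RDP if the Rényi divergence $D_\alpha(P_S\|P_{S'})$ is always at most $R$. Such bounds add under adaptive composition. Moreover [15], $D_\alpha(P\|P')\le R$ implies
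$$P(A)\le \exp\Big(R+\frac{\log(1/\delta')}{\alpha-1}\Big)P'(A)+\delta'\qquad\text{for all }\delta'\in(0,1).\tag{1}$$

### 3.2 Noisy SGD with adaptive stepsizes

Let $K\subset\mathbb R^d$ be compact and convex, with diameter at most $D$ and Euclidean projection $\Pi$. Step $t$ draws a fresh uniform batch of $b$ records, whose average gradient is $m_t(\cdot)$. It also draws independent noise $\xi_t\sim N(0,\sigma^2I)$. Starting from a fixed $x_1\in K$,
$$g_t=m_t(x_t)+\xi_t,\qquad x_{t+1}=\Pi(x_t-\eta_tg_t),\qquad \eta_t=\big(\hat\eta_t^{-2}+w\|g_t\|^2\big)^{-1/2}.$$
Here $\hat\eta_t>0$ is any measurable function of $g_1,\dots,g_{t-1}$, and $w\ge0$ is a constant. Only $x_{T+1}$ is released. Note that
$$0\le\hat\eta_t-\eta_t\le \tfrac12 w\hat\eta_t^3\|g_t\|^2.\tag{2}$$

Taking $w=0$ gives an arbitrary *predictable rule*. The *norm rules* are
$$V_0=0,\qquad V_t=\beta V_{t-1}+\|g_t\|^2,\qquad \eta_t=\gamma/\sqrt{v_0+V_t},$$
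with $\gamma,v_0>0$ and $\beta\in(0,1]$. They have $w=\gamma^{-2}$ and $\hat\eta_t=\gamma/\sqrt{v_0+\beta V_{t-1}}$. The case $\beta=1$ is AdaGrad-Norm. The case $\beta<1$ is RMSProp-Norm, with the usual factor $1-\beta$ absorbed into $\gamma$ and $v_0$.

## 4 Privacy under adaptive stepsizes

Fix $\delta\in(0,1/4]$, a reference stepsize $\eta$ and a ratio $\kappa\ge1$. The positive constants $C,c,C_0,C_1,\dots$ depend only on $\kappa$. We write
$$s=\frac{2L}n,\qquad G^2=L^2+d\sigma^2,\qquad k=\Big\lceil\frac D{\eta s}\Big\rceil,\qquad \mu^2=\frac{sD}{\eta\sigma^2}.$$
In this notation the fixed-stepsize bound of [3] is $\varepsilon=O(\mu^2+\mu\sqrt{\log(1/\delta)})$. We make the following assumptions.

- **(A1)** Each loss is convex and $M$-smooth on $\mathbb R^d$, with gradient norm at most $L$ on $K$. Increasing $M$ if necessary, $M\ge L/D$.
- **(A2)** $\eta\le1/(8\kappa^2M)$ and $T\ge8k$.
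- **(A3)** One noisy gradient, at any point of $K$, is $(\alpha,7\alpha s^2/\sigma^2)$-RDP for $\alpha=2+\sqrt{\log(1/\delta)}/\mu$.

For $T<8k$, composition already gives the fixed-stepsize bound. Assumption (A3) always holds for full batches. By the subsampling theorem of [7], it also holds when $b\le n/10$, $\sigma\ge5L/b$ and $\alpha<(b\sigma/L)^2\log(n/b)/8$. Assumptions (A1) and (A2) imply $n\le k\le2D/(\eta s)$.

Let $\ell\ge\log(k/\delta)$ and $\bar G=8G\sqrt\ell$. We call an event *rare* if its probability is at most $e^{-20\ell}$. Each proof discards fewer than $e^{10\ell}$ rare events, whose total probability is below $\delta/16$.

Fix neighbours $S,S'$. Let $F$ be the empirical loss of $S$, and let $F^*=\min_KF$. Unprimed quantities refer to the run on $S$, and $\mathcal F_t$ is generated by the batches and noise before step $t$.

The *hybrid run* uses $S'$ before step $T-k$ and $S$ from then on. Composition compares it with the run on $S'$. To compare it with the run on $S$, we build a *shadow run* from the same batches and noise. Put $x_1'=x_1$, $z_t=x_t-x_t'$ and $r_t=\|z_t\|$. For $t<T$ let
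$$\bar g_t=m_t(x_t')+e_t+\xi_t,\qquad g_t'=\bar g_t-a_tz_t,\qquad x_{t+1}'=\Pi(x_t'-\eta_t'g_t').$$
The stepsizes $\eta_t'$ and $\hat\eta_t'$ come from applying the rule to $g_1',g_2',\dots$. The terms $e_t$ and $a_t$ are defined as follows.

- For $t<T-k$, we set $a_t=0$, and $e_t$ is the batch gradient of $S'$ minus that of $S$ at $x_t'$. Thus $\|e_t\|\le2L/b$, and $e_t=0$ unless the batch contains the differing record.
- For $T-k\le t<T$, we set $e_t=0$ and $a_t=8/(\eta J_t)$, where $J_t=T-t+\lceil16\kappa\rceil$. If this would push $\sum_{i\le t}a_i^2r_i^2$ above a fixed *budget* $\mathcal B$, we set $a_t=0$ instead.

For $h>0$ and $\omega\le1/2$, step $t<T$ is *$(h,\omega)$-regular* if
$$\hat\eta_t,\hat\eta_t'\in[h,\kappa h],\qquad \hat\eta_t-\eta_t\le\omega h,\qquad \hat\eta_t'-\eta_t'\le\omega h,\qquad a_t\hat\eta_t'\le\tfrac12,\qquad L+\|\xi_t\|\le\bar G.$$

The first lemma describes one step with mismatched stepsizes. Subgaussian variables and their proxies are defined in Appendix G.

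**Lemma 1.** *Assume (A1). There is a variable $\zeta_t$, subgaussian given $\mathcal F_t$, with the following property. Suppose step $t$ is $(h,\omega)$-regular with $h\le1/(8\kappa^2M)$, and put $\rho_t=|\hat\eta_t-\hat\eta_t'|/h$. Then $\zeta_t$ has proxy at most $4\rho_t^2h^2G^2r_t^2$, and*
$$\begin{aligned}r_{t+1}^2\le{}&\Big(1-\frac{ha_t}2\Big)r_t^2-\frac h{4M}\|g_t-\bar g_t\|^2+\zeta_t\\&+Ch\Big[D\|e_t\|+\omega D\bar G+\rho_t\big(|F(x_t)-F(x_t')|+sD+h\bar G^2\big)\Big].\end{aligned}$$

The proof is in Appendix A. The mismatch multiplies a difference of function values, where a direct estimate would give $Lr_t$. The next lemma shows that this difference is small even when the runs are far apart.

**Lemma 2.** *Assume (A1). Fix $h,\omega$ and integers with $1\le N\le e^\ell$ and $2N<t\le T$. Outside at most $3(N+1)^2$ rare events, if the $2N$ steps before $t$ are $(h,\omega)$-regular, then*
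$$\max\{F(x_t),F(x_t')\}-F^*\le C\ell\Big(\frac{D^2}{hN}+sD+\omega D\bar G+h\bar G^2\Big).$$

The proof is in Appendix B. The bound does not involve the budget, because the shadow is steered towards a point of low loss. Together, the two lemmas reduce privacy to a statement about stepsizes.

**Theorem 1.** *Assume (A1)–(A3). There are constants $C_0,C,c$ for which the following holds. Let $\rho\in[0,\kappa]$ and*
$$\nu^2=\mu^2+\rho\ell^3\big(\mu^2+G^2/\sigma^2\big),\qquad \mathcal B=C_0\sigma^2\nu^2 .$$
*Suppose that*
$$w\eta^2(\bar G+\sigma\nu)^2\le cs/(\ell\bar G).\tag{3}$$
*Suppose also that for all neighbours $S,S'$, with probability at least $1-\delta/4$,*
$$\hat\eta_t,\hat\eta_t'\in[\eta,\kappa\eta]\quad(T-3k\le t\le T),\qquad |\hat\eta_t-\hat\eta_t'|\le\rho\eta\quad(T-k\le t\le T).\tag{4}$$
*Then $x_{T+1}$ is $(\varepsilon,\delta)$-DP with $\varepsilon=C\big(\nu^2+\nu\sqrt{\log(1/\delta)}\big)$.*

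The proof is in Appendix C. For a predictable rule confined to an interval, (3) and (4) hold automatically.

**Corollary 1 (Arbitrary predictable rules).** *Suppose $w=0$ and the last $3k+1$ stepsizes always lie in $[\eta,\kappa\eta]$. Under (A1)–(A3), $x_{T+1}$ is $(\varepsilon,\delta)$-DP with $\varepsilon=C\big(\nu^2+\nu\sqrt{\log(1/\delta)}\big)$, where*
$$\nu^2=\mu^2+(\kappa-1)\log^3(k/\delta)\,\big(\mu^2+d+L^2/\sigma^2\big).$$

**Remark 1.** This bound does not depend on $T$, and $\kappa=1$ recovers the fixed-stepsize bound. The rule may have unlimited memory, and it may identify a record almost with certainty. The corollary limits how much of that knowledge reaches the output.

## 5 Privacy of AdaGrad-Norm and RMSProp-Norm

For a norm rule, define the memory and the effective stepsize by
$$W_t=\sum_{i=0}^{t-1}\beta^i,\qquad W=W_T,\qquad \eta=\frac\gamma{3\sqrt{v_0+WG^2}}.$$
In this section $\kappa=17$ and $\ell=\log(kW/\delta)$, so all constants are absolute. Put
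$$\theta=\frac{\eta L}D,\qquad \Lambda=\frac{MD(L+\sigma)}{L^2},\qquad P=C_*\ell^{12},$$
where $C_*$ is a sufficiently large constant. We add one assumption.

- **(A4)** $d\sigma^2\ge L^2$, and
$$n\ge P\Lambda,\qquad \theta^2\le\frac1{Pn\Lambda},\qquad W\ge P\Big(\frac{nG}L+\frac\Lambda\theta+\Lambda n^2\theta\Big).$$

Different gradients lead to different stepsizes, which in turn lead to different gradients. The negative term in Lemma 1 controls this feedback.

**Lemma 3.** *Assume (A1), (A2) and (A4), and take $\mathcal B=2C_0\sigma^2\mu^2$. With probability at least $1-\delta/4$, the first part of (4) holds, and for $T-k\le t\le T$,*
$$\frac{|\hat\eta_t-\hat\eta_t'|}\eta\le C\ell^3\frac{L^2}{G^2}\sqrt E,\qquad\text{where } E=\frac\Lambda n+\Lambda^2\theta^2+\frac\Lambda{\theta W}.$$

The proof is in Appendix D. This mismatch is small enough to remove the dimension from Theorem 1.

**Theorem 2.** *Under (A1)–(A4), the last iterate of a norm rule is $(\varepsilon,\delta)$-DP with*
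$$\varepsilon=C\big(\mu^2+\mu\sqrt{\log(1/\delta)}\big),\qquad \mu^2=\frac{2LD}{n\eta\sigma^2}=\frac{6LD\sqrt{v_0+WG^2}}{n\gamma\sigma^2}.$$

The proof is in Appendix E.

**Remark 2 (AdaGrad-Norm).** Here $W=T$, so $\mu^2$ grows like $\sqrt T$, whereas the composition bound grows like $T$. Since $T\ge8k\ge4n/\theta$, the condition on $W$ follows from the others whenever $\eta G\le D/P$. This says that a single step is short compared with the domain.

**Remark 3 (RMSProp-Norm).** Here $W\to1/(1-\beta)$, so both the bound and the conditions converge as $T\to\infty$. For example, let $L,M,D,\sigma$ be of order one, as in private SGD with single-record batches. Up to logarithms, (A4) allows $\eta\le n^{-1/2}$. A constant $\mu$ corresponds to $\eta\asymp1/n$, and then a memory of order $n\sqrt d$ suffices.

## 6 Lower bounds

**Theorem 3.** *Consider full batches. In each case below there is a domain of diameter at most $D$, with linear $L$-Lipschitz losses, on which $(\varepsilon,\delta)$-privacy of $x_{T+1}$ with $\delta\le1/4$ forces the stated inequality.*

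1. *If $\eta\sigma\sqrt d\le D$, then for some predictable rule with values in $\{\eta,2\eta\}$,*
$$\varepsilon\ge c\min\{Ts^2/\sigma^2,\ d\}-C.$$
2. *If $T\ge8k$, then for the constant stepsize $\eta$, and for every norm rule satisfying (A4),*
$$\varepsilon\ge c\mu^2-C.$$

The proof is in Appendix F. For constant stepsizes, a bound of the second kind is due to [3].

**Remark 4.** Take full batches and $L\le\sigma\sqrt d\le D/\eta$, and assume (A2). Combining Corollary 1, composition and Theorem 3, the worst-case privacy loss over predictable rules with values in $[\eta,2\eta]$ is
$$\tilde\Theta\Big(\min\Big\{\frac{TL^2}{n^2\sigma^2},\ \frac{LD}{n\eta\sigma^2}+d\Big\}\Big)$$
whenever the minimum exceeds a large constant. Likewise, Theorem 2 is tight up to a constant factor when $\mu^2\ge C\log(1/\delta)$.

## 7 Conclusion

Privacy amplification by iteration survives adaptive scalar stepsizes. An arbitrary predictable rule within a constant factor costs an additive term of the order of the dimension. Under (A4), AdaGrad-Norm and RMSProp-Norm cost only a constant factor. We do not know whether Theorem 2 extends to short memory, to noise below $L/\sqrt d$, or to all stepsizes up to $2/M$. The logarithmic factors have not been optimized.

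## A Proof of Lemma 1

We drop the index $t$ except on stepsizes. Put $\tau=a\eta_t'$ and $\hat\tau=a\hat\eta_t'$. Regularity gives $ha/2\le\tau\le\hat\tau\le1/2$ and $\hat\tau-\tau\le\omega$. The next iterates are $\Pi(x-\eta_tg)$ and $\Pi(x'+\tau z-\eta_t'\bar g)$.

Replace the coefficients of $g$ and $\bar g$ by $\hat\eta_t$ and $\hat\eta_t'$. Each projected point moves by at most $\omega h\bar G$ and stays in $K$. Their squared distance therefore changes by at most $4\omega hD\bar G$.

Let $v=\hat\eta_tg-\hat\eta_t'\bar g$, so that $\|v\|\le2\kappa h\bar G$. Since $\Pi$ is nonexpansive,
$$\begin{aligned}r_{t+1}^2&\le\|(1-\tau)z-v\|^2+4\omega hD\bar G\\&\le(1-ha/2)r^2-2(1-\hat\tau)\langle z,v\rangle+\|v\|^2+C\omega hD\bar G.\end{aligned}\tag{5}$$
We assign the excess stepsize to the run that has it:
$$\langle z,v\rangle=\min\{\hat\eta_t,\hat\eta_t'\}\langle z,g-\bar g\rangle+Y,\qquad Y=(\hat\eta_t-\hat\eta_t')_+\langle z,g\rangle+(\hat\eta_t'-\hat\eta_t)_+\langle-z,\bar g\rangle.$$

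Let $q=\|g-\bar g\|$. Co-coercivity of the batch gradient, together with $\|e\|\le2L\le2MD$, gives
$$\langle z,g-\bar g\rangle\ge\frac{\|g-\bar g+e\|^2}M-D\|e\|\ge\frac{q^2}{2M}-3D\|e\|.$$

By convexity, $\langle z,\nabla F(x)\rangle\ge F(x)-F(x')$ and $\langle-z,\nabla F(x')\rangle\ge F(x')-F(x)$. Also $\mathbb E[\|e\|\mid\mathcal F_t]\le s$. Hence
$$\mathbb E[Y\mid\mathcal F_t]\ge-\rho_th\big(|F(x)-F(x')|+sD\big).$$
Define $\zeta_t=-2(1-\hat\tau)(Y-\mathbb E[Y\mid\mathcal F_t])$. Its coefficients are $\mathcal F_t$-measurable, so Lemma 4 gives the stated proxy.

Finally, since $\rho_t\le\kappa$,
$$\|v\|^2\le2\kappa^2h^2q^2+2\rho_t^2h^2\bar G^2\le\frac{hq^2}{4M}+C\rho_th^2\bar G^2.$$
Substituting these bounds into (5) and using $1\le2(1-\hat\tau)\le2$ proves the lemma. ∎

## B Proof of Lemma 2

Let $(y_i)$ be either run. Let $H_0\ge F^*$ be a deterministic level and $t'$ a target time. For the shadow run, suppose that $F(x_i)\le H_0$ for $i\in[t'-N,t')$. With $\Theta=C(sD+\omega D\bar G+h\bar G^2)$, we claim that
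$$F(y_{t'})\le H_0+\frac{2D^2}{hN}+C\ell\,\Theta.\tag{6}$$
The lemma follows from two applications of (6). We first apply it to the run on $S$, with $H_0=F^*$ and every $t'\in[t-N,t]$. We then apply it to the shadow at $t'=t$, with $H_0$ equal to the bound just obtained.

We prove (6) for the shadow. For the other run, set $a_i=0$ and use its own gradients and stepsizes.

**A regret bound against a sublevel set.** Fix $i_0\in[t'-N,t')$ and an $\mathcal F_{i_0}$-measurable level $H\ge H_0$. Let $p_i$ be the projection of $y_i$ onto the convex set $K_H=\{x\in K:F(x)\le H\}$. Put $R_i=\|y_i-p_i\|$ and $\tau_i=a_i\eta_i'$. Since $(1-\tau_i)p_i+\tau_ix_i\in K_H$,
$$R_{i+1}\le\|(1-\tau_i)(y_i-p_i)-\eta_i'\bar g_i\|.$$

The coefficient $(1-\tau_i)\eta_i'$ is within $\omega h$ of $(1-a_i\hat\eta_i')\hat\eta_i'$. The latter is $\mathcal F_i$-measurable and lies in $[h/2,\kappa h]$. Convexity gives $\langle\nabla F(y_i),y_i-p_i\rangle\ge(F(y_i)-H)_+$. Expanding the square, we obtain
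$$R_{i+1}^2\le R_i^2-h(F(y_i)-H)_++Ch(sD+\omega D\bar G+h\bar G^2)+\zeta_i',$$
where $\zeta_i'$ is subgaussian with proxy at most $4\kappa^2h^2G^2R_i^2$.

Let $j=t'-i_0$ and $R_*=\max_{i_0\le i\le t'}R_i$. Apply Lemma 4 with $\lambda=1/(8\kappa^2h^2G^2j)$. Outside a rare event, every $i\in[i_0,t']$ satisfies
$$R_i^2+h\sum_{i'=i_0}^{i-1}(F(y_{i'})-H)_+\le R_{i_0}^2+\tfrac12R_*^2+\tfrac12jh\Theta.$$
Choosing $i$ to attain $R_*$ gives $\frac12R_*^2\le R_{i_0}^2+\frac12jh\Theta$. Choosing $i=t'$ then gives
$$\sum_{i=i_0}^{t'-1}(F(y_i)-H)_+\le 2R_{i_0}^2/h+j\Theta.\tag{7}$$
We require (7) for the pair $(i_0,H)=(t'-N,H_0)$, and for every $i_0$ with $H=\max\{H_0,F(y_{i_0})\}$.

**Halving the remaining time.** The first pair gives an index $i_0\in[t'-N,t')$ with $F(y_{i_0})\le H_0+2D^2/(hN)+\Theta$.

Given an index $i_0$ with $j=t'-i_0\ge2$, use (7) with $H=\max\{H_0,F(y_{i_0})\}$, for which $R_{i_0}=0$. Among the last $\lfloor j/2\rfloor\ge j/3$ indices of the sum, one has $F(y_i)\le H+3\Theta$. We move to that index. After at most $\log_2N$ moves we reach $t'-1$.

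The point $y_{t'}$ is within $\kappa h\bar G$ of a convex combination of $y_{t'-1}$ and $x_{t'-1}$. The last step therefore adds at most $\kappa hL\bar G\le\Theta$, which proves (6). ∎

## C Proof of Theorem 1

Put $\omega=s/(2\ell\bar G)$. We work on the event (4), and discard the rare events $L+\|\xi_t\|>\bar G$ for $T-3k\le t\le T$. The constant $c$ in (3) is chosen after $C_0$.

We have $\|g_t'\|\le\bar G+\sqrt{\mathcal B}$. By (2) and (3), the steps in $[T-3k,T)$ are therefore $(\eta,\omega)$-regular, and $\hat\eta_T-\eta_T\le\omega\eta$.

**Step 1: the runs come close within the budget.** Let $u=C_1\eta^2\sigma^2\nu^2/\ell$, with $C_1$ large. Apply Lemma 2 with $N=k$, and then Lemma 1. At each step $t\in[T-k,T)$ with $a_t\ne0$,
$$r_{t+1}^2\le(1-4/J_t)r_t^2+u+\zeta_t,$$
and $\zeta_t$ has proxy at most $ur_t^2/(10\ell)$.

Let $p_J=1/(J(J-1)(J-2))$. Then $(1-3/J)p_{J-1}=p_J$, the sequence $Jp_{J-1}$ is decreasing, and $\sum_{J\ge I}p_J=Ip_I/2$. With $J=J_t$, the recursion becomes
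$$p_{J-1}r_{t+1}^2\le p_Jr_t^2+p_{J-1}u+p_{J-1}(\zeta_t-r_t^2/J).$$

Fix $t'\in[T-k,T]$ and put $I=J_{t'}$. Apply Lemma 4 to $p_{J_t-1}\zeta_t$ with $\lambda=10\ell/(u(I+1)p_I)$. Outside a rare event, the last terms of the recursion sum over $t\in[T-k,t')$ to at most $u(I+1)p_I$. Hence, if $a_t\neq0$ throughout $[T-k,t')$,
$$r_{t'}^2\le D^2(I/J_{T-k})^3+2Iu.\tag{8}$$

Whenever (8) holds up to time $t'$, the cost of steering up to and including $t'$ is at most
$$\frac{64}{\eta^2}\sum_{I=J_T+1}^{J_{T-k}}\Big(\frac{D^2I}{J_{T-k}^3}+\frac{2u}I\Big)\le\frac{64}{\eta^2}\Big(\frac{D^2}k+2u\ell\Big)\le64(1+2C_1)\sigma^2\nu^2.$$
Take $C_0=64(1+2C_1)$. By induction on $t'$, the steering is never switched off. Then (8) at $t'=T$ gives
$$r_T\le C\eta\sigma\nu.\tag{9}$$

**Step 2: change of measure.** On the whole probability space, define
$$\mathcal L=\sum_{t<T}\frac{a_t^2r_t^2-2a_t\langle z_t,\xi_t\rangle}{2\sigma^2}.$$
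Under the measure with density $e^{-\mathcal L}$, the vectors $\xi_t-a_tz_t$ are independent $N(0,\sigma^2I)$, and they are independent of the batches. Under this measure the shadow is therefore a hybrid run. The budget is never exceeded, so Azuma's inequality gives
$$\mathcal L\le C\big(\nu^2+\nu\sqrt{\log(1/\delta)}\big)$$
outside an event of probability $\delta/16$ under the original measure.

Condition on $\mathcal F_T$ and the last batch. Let $\phi$ be the density of $x_T-\eta_Tg_T$. Let $\phi'$ be the corresponding density for one ordinary step on $S$ from the shadow's state. Put $\mathcal L'=\log(\phi/\phi')(x_T-\eta_Tg_T)$, which may be $+\infty$. The output law of the hybrid run satisfies
$$P_{\rm hyb}(A)=\mathbb E\Big[e^{-\mathcal L}\int_{\Pi^{-1}A}\phi'\Big]\ge\mathbb E\big[e^{-\mathcal L-\mathcal L'}\mathbf 1\{x_{T+1}\in A\}\big].\tag{10}$$

**Step 3: the last step.** The map $g\mapsto y=g(\hat\eta^{-2}+w\|g\|^2)^{-1/2}$ has inverse $y\mapsto y/(\hat\eta\sqrt{1-w\|y\|^2})$ on the set $w\|y\|^2<1$. The Jacobian of the inverse is $\hat\eta^{-d}(1-w\|y\|^2)^{-(d+2)/2}$.

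Let $y=\eta_Tg_T$. The shadow reaches the same point by taking the step $y-z_T$. We have $1-w\|y\|^2=(\eta_T/\hat\eta_T)^2\ge1/4$. By (9) and (3),
$$\Big|\frac{1-w\|y-z_T\|^2}{1-w\|y\|^2}-1\Big|\le Cw\eta^2\sigma\nu(\bar G+\sigma\nu)\le\omega\min\{1,\sigma\nu/\bar G\}.$$
The ratio is therefore positive. Call it $\psi^{-2}$, and put $\chi=\psi\hat\eta_T/\hat\eta_T'$. Both $\psi$ and $\chi$ lie between positive constants, and both are within $C\rho'$ of $1$, where $\rho'=\rho+\omega\sigma\nu/\bar G$.

The noisy gradient that produces the step $y-z_T$ is $\chi(g_T-z_T/\eta_T)$. It follows that
$$\mathcal L'=\frac{\|\xi_T+v\|^2-\|\xi_T\|^2}{2\sigma^2}-d\log\chi-2\log\psi,$$
where
$$v=(\chi-1)g_T+\big(m_T(x_T)-m_T(x_T')\big)-\chi z_T/\eta_T.$$

The vectors $z_T/\eta$ and $m_T(x_T)-m_T(x_T')$ do not depend on $\xi_T$, and (9) bounds their norms by $C\sigma\nu$. Outside an event of probability $\delta/8$, their inner products with $\xi_T$ are at most $C\sigma^2\nu\sqrt{\log(1/\delta)}$ in absolute value. Since $d\le\bar G^2/\sigma^2$,
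$$\mathcal L'\le C\big(\rho'\bar G^2/\sigma^2+\nu^2+\nu\sqrt{\log(1/\delta)}\big).$$
The first term is at most $C\nu^2$. Indeed, $\rho\bar G^2/\sigma^2\le C\nu^2$ and $\omega\bar G/\sigma\le s/\sigma\le\mu$.

**Step 4: conclusion.** The discarded events have total probability at most $\delta/2$. By (10),
$$P_S(A)\le e^{\varepsilon_0}P_{\rm hyb}(A)+\delta/2,\qquad \varepsilon_0=C\big(\nu^2+\nu\sqrt{\log(1/\delta)}\big).$$
The hybrid run and the run on $S'$ differ only in their last $k+1$ noisy gradients. Assumption (A3) therefore gives $D_\alpha(P_{\rm hyb}\|P_{S'})\le21\alpha\mu^2$. Applying (1) with $\delta'=e^{-\varepsilon_0}\delta/2$ yields $(\varepsilon,\delta)$-privacy with
$$\varepsilon=\varepsilon_0+21\alpha\mu^2+\frac{\varepsilon_0+\log(2/\delta)}{\alpha-1}\le C\big(\nu^2+\nu\sqrt{\log(1/\delta)}\big).\qquad∎$$

## D Proof of Lemma 3

We use the following consequences of (A4):
$$M\eta\le\Lambda\theta\le\frac1P,\qquad G\le\frac{sW}P,\qquad \mathcal B=\frac{4C_0L^2}{n\theta}\le\frac{CsLW}P,\qquad \sigma^2\le\frac{L^2\Lambda}\theta.\tag{11}$$

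Let $h_t=\gamma/(3\sqrt{v_0+W_tG^2})$. This sequence decreases to $h_T=\eta$, while $h_t^2W_t$ increases. Also $W_i\ge W_t/2$ for $i\ge t/2$, and $W_i\ge\frac12\min\{i,1/(1-\beta)\}$. Splitting the sum below at $i=W$, we obtain for $i,t\le T$
$$h_i\le\eta\sqrt{W/W_i},\qquad \sum_{i<t}\frac{\beta^{(t-i)/2}}{W_i}\le C\ell.\tag{12}$$

The estimates that follow are needed at only $O(k+\ell W)$ times. The number of rare events is therefore within our allowance, however large $T$ is.

**Step 1: size of the stepsizes.** Suppose $W_t\ge200\ell$. Steering occurs only after time $T/2$, and $\mathcal B\le L^2W/4$. By Lemma 5, outside rare events, both $\beta V_{t-1}$ and $\beta V_{t-1}'$ lie in $[W_tG^2/16,\,9W_tG^2]$. Thus
$$\hat\eta_t,\hat\eta_t'\in[h_t,12h_t].$$
Since $h_t\le\sqrt2\,\eta$ for $t\ge T/2$, the first part of (4) follows.

Let $t_1$ be the first time with $W_t\ge C_2\ell$ and $h_t\le1/(8\kappa^2M)$, where $C_2$ is large. By (11), $t_1\le\lceil T/2\rceil$. Put
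$$t_0=\max\big\{t_1,\ T-k-\lceil\ell/(1-\beta)\rceil\big\},$$
with $t_0=t_1$ when $\beta=1$. Then $T-t_0\le k+1+2\ell W$.

Let $t_0\le i<T$. By (2) and (11), the steps in $[i-W_i/2,\,i]$ are $(h_i,\omega_i)$-regular with
$$\omega_i=C\Big(\frac\ell{W_i}+\frac s{PG}\Big).$$
Lemma 2 with $N=\lfloor W_i/4\rfloor$ gives
$$|F(x_i)-F(x_i')|\le C\ell\Big(\frac{D^2}{\eta W_i}+sD+\omega_iD\bar G+h_i\bar G^2\Big).\tag{13}$$

**Step 2: from gradients to stepsizes.** Define
$$Q_t=\sum_{i<t}\beta^{t-i}\|g_i-g_i'\|^2,\qquad \rho_t=|\hat\eta_t-\hat\eta_t'|/h_t.$$
The budget and (11) give $Q_t\le CL^2W_t$. Moreover,
$$\|g_i'\|^2-\|g_i\|^2=\|g_i-g_i'\|^2-2\langle m_i(x_i),g_i-g_i'\rangle-2\langle\xi_i,g_i-g_i'\rangle.$$
The difference $g_i-g_i'$ is determined by $\mathcal F_i$ and the batch. The last terms, weighted by $\beta^{t-i}$, are therefore subgaussian with total proxy at most $4\sigma^2Q_t$.

Apply Lemma 4 to both signs with $\lambda=\sigma^{-2}$, and apply Cauchy–Schwarz to the middle terms. This gives
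$$\beta|V_{t-1}-V_{t-1}'|\le C\big(L\sqrt{W_tQ_t}+\sigma^2\ell\big).$$
By Step 1, for $t_0\le t\le T$,
$$G^2\rho_t\le C\big(L\sqrt{Q_t/W_t}+\sigma^2\ell/W_t\big).\tag{14}$$

**Step 3: from stepsizes to gradients.** Fix $t\in[T-k,T]$. We first bound the contribution of the indices $i<t_0$ to $Q_t$.

- If $t_0>t_1$, it is at most $4L^2e^{-\ell}W\le4L^2W/n$.
- If $t_0=t_1$, it is at most $4L^2W_{t_1-1}\le CL^2(\ell+M^2\eta^2W)$, by (12) and the definition of $t_1$.

Both bounds are at most $C\ell L^2WE$, and so is $\mathcal B$. Therefore
$$Q_t\le C\ell L^2WE+2\sum_{i=t_0}^{t-1}\beta^{t-i}\|g_i-\bar g_i\|^2.$$

Multiply the inequality of Lemma 1 at step $i$ by $\beta^{t-i}/h_i$, and sum over $t_0\le i<t$. We bound the resulting terms in turn.

- The weights increase with $i$ and are at most $1/\eta$. The differences $r_i^2-r_{i+1}^2$ therefore contribute at most $D^2/\eta$.
- A Chernoff bound for the independent batches gives $\sum\beta^{t-i}\|e_i\|\le2sW+CL\ell\le CsW$, outside a rare event.
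- By (11) and (12), $\bar G\sum\beta^{t-i}\omega_i\le sW$.
- Lemma 4 with $\lambda=\eta/D^2$ bounds the terms $\zeta_i$ by $C\eta G^2\sum\beta^{t-i}\rho_i+C\ell D^2/\eta$.
- For the function values we use (13). We bound $\rho_i$ by $\kappa$ except where it multiplies $h_i\bar G^2$.

Since $MDs\le2L^2E$ and $MD^2/\eta\le L^2WE$, we obtain
$$Q_t\le C\ell^2L^2WE+C\ell^2M\sum_{i=t_0}^{t-1}\beta^{t-i}h_iG^2\rho_i.\tag{15}$$

**Step 4: combining the two bounds.** By definition, $Q_i\le\beta^{-(t-i)}Q_t$ for $i\le t$. Together with (12) and (14), this gives
$$\sum_{i=t_0}^{t-1}\beta^{t-i}h_iG^2\rho_i\le C\ell\,\eta L\sqrt{WQ_t}+C\ell^2\eta\sigma^2\sqrt W.$$
Insert this into (15). The first new term is at most $Q_t/2+C\ell^6M^2\eta^2L^2W$. The second is at most $C\ell^4(M^2\eta^2\sigma^2W+\sigma^2)$.

Now $M\eta(L+\sigma)=L\Lambda\theta$, and $\sigma^2\le L^2WE$ by (11). Hence
$$Q_t\le C\ell^6L^2WE.$$
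Substituting this into (14), and using $W_t\ge W/2$, $h_t\le\sqrt2\,\eta$ and $E\le1$, proves the lemma. ∎

## E Proof of Theorem 2

We apply Theorem 1 with $\rho=\ell^{-3}\mu^2/(\mu^2+G^2/\sigma^2)$. Then $\nu^2=2\mu^2$, so the budget is the one used in Lemma 3.

We have $w\eta^2\le1/(WG^2)$. By (11), the left side of (3) is at most $C\ell s/(PG)$. Hence (3) holds when $C_*$ is large.

Since $\sigma^2\mu^2=2L^2/(n\theta)$ and $L\le G$,
$$\rho\ge\frac{L^2}{2\ell^3G^2}\min\Big\{1,\frac1{n\theta}\Big\}.$$
Assumption (A4) bounds each of the three terms of $E$ by $P^{-1}\min\{1,(n\theta)^{-2}\}$. As $P=C_*\ell^{12}$, the mismatch in Lemma 3 is at most $\rho$ when $C_*$ is large. This gives (4). ∎

## F Proof of Theorem 3

Suppose a test distinguishes two neighbouring datasets with both error probabilities at most $p$. Privacy gives $1-p\le e^\varepsilon p+1/4$, so $\varepsilon\ge\log(3/(8p))$. It therefore suffices to construct tests.

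In both parts, all losses are zero except one, which is $\pm L$ times the first coordinate. The first coordinates $y_t$ of the noisy gradients are then independent $N(\pm s/2,\sigma^2)$. The other coordinates are pure noise.

**Part 1.** Take $K=[0,\eta\sigma]^d$ and $\eta_t=\eta$ for $t<T$. Let $\eta_T=\eta$ if $\sum_{t<T}y_t>0$, and $\eta_T=2\eta$ otherwise. The sum has the wrong sign with probability at most $\exp(-(T-1)s^2/(8\sigma^2))$.

Given $\mathcal F_T$, coordinates $2,\dots,d$ of the output are independent. Let $\Phi$ be the standard normal distribution function. Each of these coordinates lies in the open interval $(0,\eta\sigma)$ with probability

- at least $\Phi(1)-1/2>0.34$ if $\eta_T=\eta$;
- at most $2\Phi(1/4)-1<0.2$ if $\eta_T=2\eta$.

By Hoeffding's inequality, comparing the number of such coordinates with $0.27(d-1)$ recovers $\eta_T$ with error probability at most $e^{-(d-1)/110}$. This proves Part 1.

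**Part 2.** Take $K=[-D/2,D/2]\times\{0\}^{d-1}$, and test the sign of the first coordinate of the output. The two errors are bounded in the same way, so we treat the mean $+s/2$.

Let $\mathcal G$ be generated by all the $|y_t|$ and all the other gradient coordinates. The stepsizes are $\mathcal G$-measurable. Let $\mathcal H$ be the event that the last $4k$ of them lie in $[\eta,\kappa\eta]$, with $\kappa=17$. For a constant stepsize, $\mathcal H$ is certain. For a norm rule, Lemma 5 and (A4) give
$$\mathbb P(\mathcal H^c)\le8ke^{-dW/16}\le e^{-\mu^2},$$
because $dW\ge P\max\{1,\mu^2\}$.

Put $u=s/(2\sigma^2)$ and $\lambda=u/(\kappa\eta)$. Given $\mathcal G$, the signs of the $y_t$ are independent. On $\mathcal H$, each of the last $4k$ steps satisfies
$$\mathbb E[e^{-\lambda\eta_ty_t}\mid\mathcal G]=\frac{\cosh((u-\lambda\eta_t)|y_t|)}{\cosh(u|y_t|)}\le\frac{\cosh((u-u/\kappa)|y_t|)}{\cosh(u|y_t|)}\le1.$$
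The second ratios are independent, with mean $\mathbb Ee^{-uy_t/\kappa}\le e^{-s^2/(8\kappa\sigma^2)}$.

Suppose the output is nonnegative, and consider the increments $-\eta_ty_t$ of the last $4k$ steps. There are two cases.

- One of these steps ends at $-D/2$. After the last such step, the projection can only lower the iterate, so some suffix of the increments sums to at least $D/2$. Given $\mathcal G$, apply the maximal inequality for nonnegative supermartingales in reverse time. On $\mathcal H$, this case has probability at most $e^{-\lambda D/2}=e^{-\mu^2/(4\kappa)}$.
- None of these steps ends at $-D/2$. Then all $4k$ increments sum to at least $-D/2$. By Markov's inequality, this happens together with $\mathcal H$ with probability at most $e^{\lambda D/2}e^{-ks^2/(2\kappa\sigma^2)}\le e^{-\mu^2/(4\kappa)}$.

The error probability is therefore at most $3e^{-\mu^2/(4\kappa)}$, which proves Part 2. ∎

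## G Supportive lemmas

A variable $\zeta$ is *subgaussian given $\mathcal F$ with proxy $v$* if $v\ge0$ is $\mathcal F$-measurable and $\mathbb E[e^{\lambda\zeta}\mid\mathcal F]\le e^{\lambda^2v/2}$ for all real $\lambda$.

**Lemma 4.**

1. *Let $(\zeta_i)$ be adapted, with each $\zeta_i$ subgaussian given the past with proxy $v_i$. Fix $\lambda>0$. Outside a rare event, for all $t$,*
$$\sum_{i\le t}\zeta_i\le\lambda\sum_{i\le t}v_i+\frac{10\ell}\lambda.$$
2. *Let $y$ be an $\mathcal F_t$-measurable vector. After conditional centering, $\langle y,g_t\rangle$ and $\langle y,\bar g_t\rangle$ are subgaussian given $\mathcal F_t$ with proxy $G^2\|y\|^2$.*
3. *The event $L+\|\xi_t\|>\bar G$ is rare.*

*Proof.* For the first claim, apply the maximal inequality to the supermartingale $\exp\big(2\lambda\sum_{i\le t}\zeta_i-2\lambda^2\sum_{i\le t}v_i\big)$ at level $e^{20\ell}$.

For the second, the batch contribution lies in $[-L\|y\|,L\|y\|]$, so Hoeffding's lemma gives it proxy $L^2\|y\|^2$. The independent Gaussian contribution has proxy $\sigma^2\|y\|^2$.

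For the third, Gaussian concentration gives $\|\xi_t\|\le\sigma(\sqrt d+\sqrt{40\ell})$ outside a rare event. Since $\ell\ge1$, adding $L$ gives at most $8G\sqrt\ell$. ∎

**Lemma 5.** *Let each $y_i\in\mathbb R^d$ be determined by $\mathcal F_i$ and the batch of step $i$. Each of the following inequalities fails with probability at most $e^{-dW_t/8}$:*
$$\sum_{i\le t}\beta^{t-i}\|y_i+\xi_i\|^2\ge\frac{W_td\sigma^2}4,\qquad \sum_{i\le t}\beta^{t-i}\|\xi_i\|^2\le2W_td\sigma^2.$$

*Proof.* Let $p\in[0,1]$. Conditionally on $\mathcal F_i$ and the batch,
$$\mathbb E\,e^{-p\|y_i+\xi_i\|^2/(2\sigma^2)}\le(1+p)^{-d/2}\le e^{-dp/4}$$
and
$$\mathbb E\,e^{p\|\xi_i\|^2/(4\sigma^2)}=(1-p/2)^{-d/2}\le2^{dp/2}.$$
Take $p=\beta^{t-i}$, multiply over $i$, and apply Markov's inequality. The two failure probabilities are at most $e^{-dW_t/8}$ and $e^{-dW_t(1-\log2)/2}\le e^{-dW_t/8}$. ∎
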